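\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spro}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

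\title{Global convergence of gradient flows in the mean-field training of shallow ReLU networks with generic univariate target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The general convergence theorems for gradient flows (GFs) in the training of artificial neural networks (ANNs) with ReLU activation rest on hypotheses about the trajectory itself. At fixed width one assumes that the trajectory does not diverge, and obtains a critical point of unknown risk. In the mean-field limit one assumes that the flow converges, and obtains global optimality. We remove both hypotheses for shallow ANNs with one-dimensional input and generic target functions. All weights and biases are trained by plain GF from one random initialization, for example a Gaussian one of arbitrary variance, in the mean-field scaling. The first main result states that, for inputs in a compact interval of nonnegative numbers, the limiting risk tends to zero almost surely as the width tends to infinity. This holds for Lebesgue almost every piecewise affine target function on any grid and for a dense $G_\delta$ set of continuous target functions. The second main result states that, with a linear skip connection, almost every piecewise affine target function is learned exactly at finite width, with risk $O(t^{-1}\log t)$. The proofs use a \L ojasiewicz type inequality whose constants depend neither on the width nor on a bound for the parameters.
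\end{abstract}

\tableofcontents

\section{Introduction}

A convergence theory for the training of artificial neural networks (ANNs) should explain why gradient descent, started from one random initialization, makes the risk small. For gradient flows (GFs) and the rectified linear unit (ReLU) activation there are three general approaches to this question.

The first approach fixes the width. Eberle et al.~\cite{EJRW} prove a \L ojasiewicz inequality for shallow ANNs with piecewise polynomial data, and deduce that non-divergent GF trajectories converge to critical points. See \cite{JRdeep} for deep ANNs. Divergence does occur for some discontinuous target functions \cite{GJL}, and the argument gives no information on the risk of the limit. For univariate piecewise affine target functions, Jentzen \& Riekert~\cite{JR} obtain vanishing risk by letting the number of independent initializations tend to infinity.

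The second approach scales the ANN so that its neurons hardly move \cite{JGH,COB}. Training then reduces to a kernel method, and no features are learned.

The third approach uses the mean-field scaling \cite{CB,MMN,RVE,SS}, in which the neurons travel distances of order one. Chizat \& Bach~\cite{CB} show that \emph{if} the infinite-width flow converges, then its limit is a global minimizer. For ReLU activation, Wojtowytsch~\cite{W} shows that convergence to the minimal risk is equivalent to convergence of the velocity potential. A convergence hypothesis also remains in the recent extension \cite{PPP} to other activation functions. Chizat et al.~\cite{CCCF} prove convergence with rates for nonnegative output weights and regular target functions on the sphere, provided that the initial risk is already small.

Further results concern particular regimes. Local convergence to a teacher network is studied in \cite{ZGJ} and, with weight decay, in \cite{ZG}. The case of two neurons is treated in \cite{LLWW}. For univariate inputs we mention \cite{Wetal} and the two-timescale analysis in \cite{MB}. On finite data sets, training from small initializations can fail at every width \cite{BF}.

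In this article we prove global convergence in the mean-field scaling, for one-dimensional inputs and generic target functions, with no hypothesis on the trajectory. We know of no earlier result of this kind for this model and a dense class of target functions.

We first describe the objects in our main results. The inputs lie in an interval $[a,b]$ and have an unnormalized density $p$. The target function is $f\in C([a,b])$. An ANN with $H\in\N$ hidden neurons has the parameter vector $\theta=((v_i,w_i,\beta_i)_{i\le H},c,u)$, and its realization and risk are
\begin{equation}\label{eq:ann}
N^\theta(x)=c+\kappa ux+\frac1H\sum_{i=1}^H v_i\max\{w_ix+\beta_i,0\},
\qquad
\cL(\theta)=\int_a^b(N^\theta-f)^2p\dd x .
\end{equation}
The choice $\kappa=0$ gives the usual shallow ANN. The choice $\kappa=1$ adds a linear skip connection, as in \cite{DJK,ZBGL}. Let $\cG$ be the gradient of $\cL$ computed by the chain rule with $\one_{(0,\infty)}$ as the derivative of the ReLU function (cf.\ \cite[Proposition~2.2]{EJRW}). A \emph{GF trajectory} is a continuous solution of
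\begin{equation}\label{eq:gf}
\Theta_t=\Theta_0-\int_0^t\cG(\Theta_s)\dd s,\qquad t\in[0,\infty).
\end{equation}
Our results hold for all solutions, so uniqueness plays no role.

We call a probability measure on $\R^3$ \emph{omnidirectional} if it has a finite second moment and gives positive mass to every nonempty open cone. Examples are all nondegenerate Gaussian distributions, however small their variance, and the uniform distributions on boxes centered at the origin.

\begin{theorem}\label{thm:1}
Let $\kappa=0$ and $0\le a<b$, let $p\colon[a,b]\to(0,\infty)$ be Lipschitz continuous, let $Z_1,Z_2,\ldots$ be independent random vectors with a common omnidirectional distribution, and let $\theta^H=(Z_1,\ldots,Z_H,0,0)$. Then there is a dense $G_\delta$ set $\cF\subseteq C([a,b])$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every grid $a=\xi_0<\xi_1<\dots<\xi_{k+1}=b$ and Lebesgue almost every vector of values at the grid points, the piecewise affine interpolant belongs to $\cF$.
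\item For every $f\in\cF$ and $\eta>0$ there is $T\in(0,\infty)$ such that almost surely, for all sufficiently large $H$, every GF trajectory with $\Theta_0=\theta^H$ satisfies
\begin{equation}
\sup\nolimits_{t\ge HT}\cL(\Theta_t)<\eta .
\end{equation}
\end{enumerate}
\end{theorem}

In particular, $\lim_{H\to\infty}\lim_{t\to\infty}\cL(\Theta_t)=0$ almost surely. The factor $H$ in the training time only compensates for the factor $1/H$ in \eqref{eq:ann}. The null set in (i) does not depend on the distribution of the initialization. By (i), any continuous target function can be moved into $\cF$ by an arbitrarily small random perturbation: interpolate it on a fine grid after adding small noise with a density to its values. A version of Theorem~\ref{thm:1} for stochastic gradient descent (SGD) is given in Corollary~\ref{cor:sgd}.

With a skip connection, a finite width suffices to reach risk zero.

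\begin{theorem}\label{thm:2}
Let $\kappa=1$ and $a<b$, and let $p$ and $\theta^H$ be as in Theorem~\ref{thm:1}. Then the conclusions of Theorem~\ref{thm:1} hold. Moreover, the following is true for every grid and almost every piecewise affine $f$ on this grid. Almost surely, for all sufficiently large $H$ and every GF trajectory with $\Theta_0=\theta^H$, there is $C\in(0,\infty)$ such that for all $t\ge0$
\begin{equation}
\cL(\Theta_t)\le C\,\frac{\log(2+t)}{1+t}.
\end{equation}
\end{theorem}

Both theorems are deduced from Theorem~\ref{thm:mf}, which gives convergence to risk zero for the infinite-width flow. They do not settle the problem of \cite{CB} in general. The proof needs one-dimensional inputs, it says nothing about the exceptional target functions, and it gives no explicit bound for $H$.

The main difficulty is to exclude that the realization wanders forever among critical configurations. For special target functions there are uncountably many critical realizations \cite{IJKR}. We show that for almost every piecewise affine target function there are only countably many, taking all widths together. This is not yet sufficient. The parameters may be unbounded, and large parameters can change the realization at almost no cost in risk. We therefore prove two inequalities, uniform in the width, which together show that the mean square of the parameters grows at most like $\log(1/\Delta)$. Here $\Delta$ is the difference between the current and the limiting risk. Infinitely many passages between critical configurations would then cost more risk than is available. Once the realization is known to converge, the escape argument of \cite{CB,W} shows that the limit is optimal.

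Section~\ref{sec:flows} treats finite and infinite ANNs in one framework. Section~\ref{sec:chains} studies critical configurations, and Section~\ref{sec:loja} proves the two inequalities. Section~\ref{sec:conv} establishes convergence and global optimality. Section~\ref{sec:finite} passes to finite widths and proves Theorems~\ref{thm:1} and~\ref{thm:2}.

\section{Properties of gradient flows (GFs) of finite and infinite width}\label{sec:flows}

In Subsection~\ref{sub:descr} we describe an ANN by a randomly chosen neuron. Lemma~\ref{lem:ident} collects standard identities, including the well-known conservation law for ReLU neurons (cf.\ \cite{DHL}). Proposition~\ref{prop:stat} translates small dissipation into a property of the realization alone.

\subsection{Mathematical description of ANNs and their GFs}\label{sub:descr}

\begin{setting}\label{set:main}
Let $a<b$ and $\kappa\in\{0,1\}$, assume $a\ge0$ if $\kappa=0$, and let $p\colon[a,b]\to(0,\infty)$ be Lipschitz continuous. Write $\spro{g,h}=\int_a^bghp\dd x$ and $\norm g^2=\spro{g,g}$, and write $|\cdot|$ for Euclidean norms and variation measures. Let $\cA$ be the span of the functions $1$ and $\kappa x$. Let $\cN$ be the set of all $N\in C([a,b])$ whose distributional derivative $N''$ is a finite signed measure on $(a,b)$. For $r\in C([a,b])$, $\omega=(w,\beta)\in\R^2$, and $y\in[a,b]$ let
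\begin{gather}
\sigma_\omega(x)=\max\{wx+\beta,0\},\qquad J_r(\omega)=\int_a^b\one_{\{wx+\beta>0\}}\,(x,1)\,rp\dd x,\\
G_r(y)=\int_a^y(y-x)\,rp\dd x,\qquad \Gamma_r(y)=|G_r(y)|+|G_r'(y)|.
\end{gather}
\end{setting}

We have $\omega\cdot J_r(\omega)=\spro{r,\sigma_\omega}$, $|J_r(\omega)|\le C\norm r$, and $J_r(0)=0$. On $\R^2\setminus\{0\}$ the function $J_r$ is the gradient of $\omega\mapsto\spro{r,\sigma_\omega}$. It is locally Lipschitz continuous there, with constants proportional to $\sup|r|$. Indeed, $-\beta/w$ is smooth where $w\ne0$, and the active set is locally constant where $w=0\ne\beta$.

Since $G_r''=rp$, integration by parts gives for $h\in\cN$ and $a\le y<z\le b$
\begin{equation}\label{eq:parts}
\int_y^zrhp\dd x=\big[G_r'h-G_rh'\big]_{y+}^{z-}+\int_{(y,z)}G_r\dd h''.
\end{equation}

\begin{definition}[Flow]\label{def:flow}
Let $f\in C([a,b])$ and $\rho\in[1,\infty]$. A \emph{flow} with target $f$ and output speed $\rho$ consists of continuous functions $c,u\colon[0,\infty)\to\R$ and a stochastic process $Z_t=(V_t,W_t)\in\R\times\R^2$ with continuous paths and $\E[\sup_{s\le t}|Z_s|^2]<\infty$ for all $t$, subject to the following conditions. With
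\begin{equation}
M_t=\E[V_t\sigma_{W_t}],\qquad N_t(x)=c_t+\kappa u_tx+M_t(x),\qquad r_t=N_t-f,
\end{equation}
almost every path solves, in integral form,
\begin{equation}\label{eq:neuron}
\dot V_t=-2\,W_t\cdot J_{r_t}(W_t),\qquad \dot W_t=-2\,V_tJ_{r_t}(W_t).
\end{equation}
If $\rho<\infty$, then $c_0=u_0=0$ and $(\dot c_t,\dot u_t)=-2\rho(\spro{r_t,1},\kappa\spro{r_t,x})$. If $\rho=\infty$, then $r_t\perp\cA$ for all $t$.
\end{definition}

Let $\Theta$ be a GF trajectory of \eqref{eq:ann} whose parameters $c$ and $u$ start at zero. Then $t\mapsto\Theta_{Ht}$ is a flow with $\rho=H$, where $Z$ is a uniformly chosen neuron. The limit $H\to\infty$ will lead to $\rho=\infty$.

\subsection{Dissipation and growth identities}

For a flow we define
\begin{equation}
\begin{gathered}
L_t=\norm{r_t}^2,\qquad m_t=1+\E[V_t^2]+\rho^{-1}(c_t^2+\kappa u_t^2),\\
D_t=4\,\E\big[\spro{r_t,\sigma_{W_t}}^2+V_t^2|J_{r_t}(W_t)|^2\big]+4\rho\big(\spro{r_t,1}^2+\kappa\spro{r_t,x}^2\big),
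\end{gathered}
\end{equation}
where the terms containing $\rho$ are omitted if $\rho=\infty$.

\begin{lemma}\label{lem:ident}
Assume Setting~\ref{set:main} and consider a flow. Then $L$, $m$, and $r$ are locally Lipschitz continuous in time, and there is $C$ such that
\begin{enumerate}[label=(\roman*)]
\item $|W_t|^2-V_t^2$ is constant in $t$ and $\E[|Z_t|^2]\le Cm_t$,
\item $\dot L_t=-D_t$ and $\norm{\dot r_t}\le C\sqrt{m_tD_t}$ for almost every $t$, and
\item $\dot m_t=-4\spro{r_t,N_t}$ and $|\spro{r_t,N_t}|\le\sqrt{m_tD_t}$ for every $t$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
By Gronwall's inequality, $|Z_t|+|\dot Z_t|\le C_T|Z_0|$ on bounded time intervals. This justifies differentiation under the expectation. Item (i) follows from \eqref{eq:neuron}.

For absolutely continuous $h$ we have $(\max\{h,0\})'=\one_{\{h>0\}}h'$ almost everywhere. By Fubini's theorem,
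\[
\dot M_t(x)=\E\big[\dot V_t\sigma_{W_t}(x)+V_t\one_{\{\sigma_{W_t}(x)>0\}}\dot W_t\cdot(x,1)\big].
\]
Hence $2\spro{r_t,\dot M_t}=-\E[|\dot Z_t|^2]$ and $\norm{\dot M_t}\le C\sqrt{m_tD_t}$. If $\rho<\infty$, the equations for $c$ and $u$ supply the remaining term of $D_t$. If $\rho=\infty$, then $N_t-M_t$ is the orthogonal projection of $f-M_t$ onto $\cA$, and its derivative is orthogonal to $r_t$. This proves (ii).

Finally, the derivative of $\E[V_t^2]$ is $-4\spro{r_t,M_t}$, and the derivative of the rest of $m_t$ is $-4\spro{r_t,N_t-M_t}$. The Cauchy--Schwarz inequality gives $|\dot m_t|\le2\sqrt{m_tD_t}$.
\end{proof}

\subsection{Approximate stationarity along GFs}

\begin{definition}[Approximate stationarity]
Let $f\in C([a,b])$, $N\in\cN$, $r=N-f$, and $\delta,\varepsilon\ge0$. We call $N$ \emph{$\delta$-stationary} if
\begin{equation}\label{eq:stat}
\Gamma_r(b)\le\delta\qquad\text{and}\qquad\int_{\{\Gamma_r>\delta\}}\Gamma_r\dd|N''|\le\delta .
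\end{equation}
We call $N$ \emph{$(\delta,\varepsilon)$-stationary} if in addition $\delta\big(1+|N''|((a,b))\big)+|\spro{r,N}|\le\varepsilon$.
\end{definition}

A $(\delta,\varepsilon)$-stationary function satisfies $\int\Gamma_r\dd|N''|\le\varepsilon$.

Write $W_t=(w_t,\beta_t)$. We call a flow \emph{admissible} if either $\kappa=1$, or $\kappa=0$, $\rho=\infty$, and the event $\{w_0>|V_0|,\ \beta_0>0\}$ has positive probability.

\begin{prop}\label{prop:stat}
Assume Setting~\ref{set:main} and consider an admissible flow. Then there is $K$ such that for every $t$ the function $N_t$ is $(\delta_t,\varepsilon_t)$-stationary with
\begin{equation}\label{eq:deltaeps}
\delta_t=K\sqrt{D_t},\qquad\varepsilon_t=K^2m_t\sqrt{D_t}.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
We first show that $e_t=(\spro{r_t,x},\spro{r_t,1})$ satisfies $|e_t|\le C\sqrt{D_t}$. This is clear for $\kappa=1$. Let $\kappa=0$, so that $\spro{r_t,1}=0$ and $a\ge0$. As long as $w_t>0$ and $\beta_t>0$, a neuron is active on all of $[a,b]$, and
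\[
\dot\beta_t=0,\qquad\dot w_t=-2\spro{r_t,x}V_t,\qquad\dot V_t=-2\spro{r_t,x}w_t .
\]
These equations preserve $\beta_t$ and $w_t^2-V_t^2$. A neuron with $w_0>|V_0|$ and $\beta_0>0$ therefore stays in this regime forever, and it satisfies $\dot V_t^2\ge4\spro{r_t,x}^2(w_0^2-V_0^2)$. Taking expectations proves the claim.

We now drop the index $t$ and write $G=G_r$ and $\Gamma=\Gamma_r$. Consider the neurons whose breakpoint $q=-\beta/w$ lies in $(a,b)$, and let $\nu(A)=\E[|Vw|\one_{\{q\in A\}}]$ for $A\subseteq(a,b)$. Then $|N''|\le\nu$ and $\nu((a,b))\le Cm$. The vector $(qG'(q)-G(q),G'(q))$ equals $J_r(W)$ if $w<0$, and it equals $e-J_r(W)$ if $w>0$. Thus
\[
\Gamma(q)\le C(|J_r(W)|+|e|)\qquad\text{and}\qquad\Gamma(b)\le C|e| .
\]
If $D=0$, this already gives \eqref{eq:stat} with $\delta=0$. Let $D>0$ and $\delta=K\sqrt D$. For large $K$ we have $\Gamma(b)\le\delta$, and $\Gamma(q)\le2C|J_r(W)|$ whenever $\Gamma(q)>\delta$.

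By Lemma~\ref{lem:ident}(i), either $|W|^2\le2|W_0|^2$ or $V^2\ge|W|^2/2$. So $w^2\le2|Vw|+2|W_0|^2$. The Cauchy--Schwarz inequality shows that the finite number $B=\int_{\{\Gamma>\delta\}}\Gamma\dd\nu$ satisfies
\[
B\le C\sqrt D\,\big(\E[w^2\one_{\{\Gamma(q)>\delta\}}]\big)^{1/2}\le C'\sqrt D\,(1+B/\delta),
\]
with $C'$ independent of $K$ and $t$. For $K\ge2C'$ we obtain $B\le\delta$. The assertion about $\varepsilon_t$ follows from $\nu((a,b))\le Cm$ and Lemma~\ref{lem:ident}(iii) after enlarging $K$.
\end{proof}

\section{Critical configurations for piecewise affine target functions}\label{sec:chains}

Limits of approximately stationary functions will turn out to consist of best affine approximations of $f$ on adjacent intervals, with errors of equal size at common endpoints. Conditions of this type are classical in approximation with free knots (cf.\ \cite{BCSW}). We formalize them in Definition~\ref{def:chain}, and we show in Proposition~\ref{prop:generic} that their solutions are nondegenerate for almost every target function.

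\begin{setting}\label{set:pw}
Assume Setting~\ref{set:main}, let $a<\xi_1<\dots<\xi_k<b$ and $\lambda\in\R^k$, and let $f\in\cN$ be such that $f''$ is the sum of the point masses $\lambda_j$ at the points $\xi_j$. We call these points kinks. For an interval $I=(y,z)\subseteq[a,b]$ let $\ell_I$ be the affine function which minimizes $\int_I(\ell_I-f)^2p\dd x$, let $\Pi(I)$ be the minimum, and let $R_I=\ell_I-f$.
\end{setting}

\subsection{Chains of best affine approximations}

The normal equations show that $\ell_I$ is a $C^1$ function of $(y,z)$ and that $R_I$ is linear in $\lambda$. The slope of $\ell_I$ is a weighted mean of difference quotients of $f$, so $R_I$ and $R_I'$ are bounded uniformly in $I$. The function $\Pi$ is monotone under inclusion, and
\begin{equation}\label{eq:dPi}
\partial_z\Pi=p(z)R_I(z)^2,\qquad\partial_y\Pi=-p(y)R_I(y)^2 .
\end{equation}

We call $\varphi\in C^2([y,z])$ a \emph{$p$-cubic} if $\varphi''/p$ is affine. By Rolle's theorem, a nonzero $p$-cubic has at most three zeros, where common zeros of $\varphi$ and $\varphi'$ count twice. Hence the values of $\varphi$ and $\varphi'$ at $y$ and $z$ can be prescribed freely, and they determine $\varphi$. Since $\int_IR_I\varphi''\dd x=0$, every $p$-cubic satisfies
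\begin{equation}\label{eq:dual}
\big[\varphi'R_I-\varphi R_I'\big]_{y+}^{z-}=\sum_{\xi_j\in I}\lambda_j\varphi(\xi_j).
\end{equation}

\begin{definition}[Chain]\label{def:chain}
A \emph{chain} consists of knots $a\le x_0<\dots<x_n\le b$, $n\ge1$, such that each interval $I_i=(x_{i-1},x_i)$ contains a kink and, with $R_i=R_{I_i}$ and suitable signs,
\begin{equation}\label{eq:chain}
\begin{gathered}
R_i(x_i)\mp R_{i+1}(x_i)=0\quad\text{for }0<i<n,\\
R_1(x_0)=0\ \text{ if }x_0>a,\qquad R_n(x_n)=0\ \text{ if }x_n<b .
\end{gathered}
\end{equation}
The knots $x_0$ and $x_n$ are called \emph{outer}, and the others \emph{inner}. A knot is \emph{free} if it lies in $(a,b)$.
\end{definition}

There is one equation for each free knot. Both signs are needed, because ANNs with large parameters can approximate jumps.

\begin{definition}[Regular target function]\label{def:regular}
We call $f$ \emph{regular} if all $\lambda_j$ are nonzero and every chain has the following properties.
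\begin{enumerate}[label=(\alph*)]
\item No knot is a kink.
\item At a free outer knot the adjacent $R_i$ has nonzero derivative. At every other knot the adjacent $R_i$ have nonzero values.
\item For $0<i<n$ we have $\ell_{I_i}\ne\ell_{I_{i+1}}$.
\item The Jacobian of the left-hand sides of \eqref{eq:chain} with respect to the free knots is invertible.
\end{enumerate}
\end{definition}

To a family of chains with disjoint sets $[x_0,x_n]$ we associate the function which equals $R_I$ on each interval $I$ of these chains and vanishes elsewhere. Let $\cR\subseteq L^2([a,b])$ be the set of all these functions, including $0$. We define $G_r$ and $\Gamma_r$ for $r\in\cR$ as in Setting~\ref{set:main}.

\begin{lemma}\label{lem:countable}
Assume Setting~\ref{set:pw} and let $f$ be regular. Then $\cR$ is countable, and for $r\in\cR$ we have $\Gamma_r>0$ on every interval of the underlying chains.
\end{lemma}

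\begin{proof}[Proof of Lemma~\ref{lem:countable}]
A family of chains has at most $k$ intervals, and by (d) the solutions of each system \eqref{eq:chain} are isolated. So $\cR$ is countable.

The function $\Gamma_r$ vanishes at all knots. Suppose that it vanishes at a point $y\in I_i$. Then $\ell_{I_i}$ is the best affine approximation of $f$ on both components of $I_i\setminus\{y\}$. If both components contain a kink, then adding the knot $y$ yields a chain which violates (c). Otherwise $R_i$ vanishes on one component, which violates (b).
\end{proof}

\subsection{Regularity of almost every target function}

\begin{prop}\label{prop:generic}
In Setting~\ref{set:pw}, fix $\xi_1,\ldots,\xi_k$. Then $f$ is regular for Lebesgue almost every $\lambda\in\R^k$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Fix $n$ and the signs in \eqref{eq:chain}. For each knot, fix either a point of $\{a,\xi_1,\ldots,\xi_k,b\}$ at which it lies, or an open interval between two consecutive such points in which it varies. Let $q$ be the vector of the varying knots. We allow at most one additional equation, attached to a knot $x_s$:
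\begin{enumerate}[label=(\arabic*)]
\item an adjacent $R_i$ vanishes at $x_s$, where $x_s$ is not a free outer knot;
\item the adjacent $R_i'$ vanishes at $x_s$, where $x_s$ is a free outer knot;
\item $R_s'(x_s)=R_{s+1}'(x_s)$, where $x_s$ is an inner knot with equation $R_s(x_s)=R_{s+1}(x_s)$.
\end{enumerate}
If there is no additional equation, let $s=0$. There are finitely many choices. Each gives a system $A(q)\lambda=0$ with a matrix $A$ of class $C^1$ on an open set. We discard the choices for which there is no solution with all $\lambda_j\ne0$.

\emph{Step 1: the number of kinks.} Let $I=(y,z)$, and let $\varphi$ be the $p$-cubic with $\varphi'(y)=1$ and $\varphi(y)=\varphi(z)=\varphi'(z)=0$. It has no zero in $I$, and \eqref{eq:dual} gives $R_I(y)=-\sum_{\xi_j\in I}\lambda_j\varphi(\xi_j)$. By this and the analogous formula at $z$, an interval adjacent to a free outer knot contains at least two kinks.

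If $I$ contains exactly two kinks, then $R_I(y)$ and $R_I(z)$ are linearly independent forms in their two weights. Indeed, a dependence would produce by \eqref{eq:dual} a nonzero $p$-cubic with four zeros. So an interval between two free outer knots contains at least three kinks.

\emph{Step 2: the rows of $A(q)$ are linearly independent.} By \eqref{eq:dual}, a linear combination of the rows has the form
\[
\lambda\mapsto\sum_i\sum_{\xi_j\in I_i}\lambda_j\varphi_i(\xi_j),
\]
where the $\varphi_i$ are $p$-cubics which all vanish only for the trivial combination. They have the following properties.
\begin{itemize}
\item They vanish at all knots, except possibly at $x_s$ in cases (2) and (3).
\item At inner knots other than $x_s$ their derivatives agree up to sign.
\item At knots in $\{a,b\}$ other than $x_s$ their derivatives vanish.
\item In case (3), $\varphi_s$ and $\varphi_{s+1}$ have equal values and equal derivatives at $x_s$.
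\end{itemize}

Suppose that the combination is zero, so that $\varphi_i$ vanishes at all kinks in $I_i$. If $s\ge1$, then $\varphi_1$ has three zeros in $[x_0,x_1)$: either a double zero at $a$ and a kink, or the zero $x_0$ and two kinks. If also $\varphi_1(x_1)=0$, then $\varphi_1=0$. For $s\ge2$ it follows that $\varphi_2$ has a double zero at $x_1$, hence three zeros in $[x_1,x_2)$. We continue in this way from both ends towards $x_s$. We find that all $\varphi_i$ not adjacent to $x_s$ vanish, and that those adjacent to $x_s$ have three zeros different from $x_s$. If they vanish at $x_s$, we are done.

In case (2), let $s=0$ without loss of generality. If $x_1$ is a free outer knot, then $\varphi_1$ vanishes at $x_1$ and at three kinks. Otherwise it has a double zero at $x_1$ and vanishes at two kinks. In both situations $\varphi_1=0$.

In case (3), suppose that $\varphi_s(x_s)\ne0$. The derivative $\varphi_s'$ has at most two distinct zeros, and by Rolle's theorem it has two which are not larger than the largest zero of $\varphi_s$. Hence $\varphi_s\varphi_s'>0$ at $x_s$. In the same way $\varphi_{s+1}\varphi_{s+1}'<0$ at $x_s$, a contradiction.

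\emph{Step 3: Sard's theorem.} By Step 2 the solutions $(q,\lambda)$ form a $C^1$ manifold. If some knot is a kink, or if there is an additional equation, then this manifold has dimension less than $k$. Its projection to $\lambda$ is then a null set. This gives (a), (b), and (c) for almost every $\lambda$. In the remaining cases the dimension is $k$. By Sard's theorem for $C^1$ maps between manifolds of equal dimension, almost every $\lambda$ is a regular value of the projection, which is (d).
\end{proof}

\section{A \L ojasiewicz type inequality which is uniform in the width}\label{sec:loja}

This section involves no dynamics. Corollary~\ref{cor:lower} bounds $\spro{r,N}$ from below, which by Lemma~\ref{lem:ident} limits the growth of the parameters. Proposition~\ref{prop:limit} identifies the limits of approximately stationary functions and estimates their risk. Corollary~\ref{cor:loja} states the resulting \L ojasiewicz type inequality. We write $G=G_r$ and $\Gamma=\Gamma_r$. The symbols $\lesssim$ and $O(\cdot)$ hide constants which depend only on $a$, $b$, $p$, and $f$, unless stated otherwise.

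\subsection{Decomposition of approximately stationary functions}

Let $N$ be $\delta$-stationary and let $\tau\in(0,1]$ satisfy $\tau\ge\delta$. A \emph{gap} is a connected component of $\{\Gamma>\tau\}$. Since $\Gamma(a)=0$ and $\Gamma(b)\le\tau$, a gap $I$ is an open interval with $\Gamma=\tau$ at its endpoints. By \eqref{eq:stat},
\begin{equation}\label{eq:gapmass}
\int_I\Gamma\dd|N''|\le\tau,\qquad|N''|(I)\le\delta/\tau\le1 .
\end{equation}
A gap is \emph{essential} if it contains a kink and its length is at least $\tau^{1/3}$.

\begin{lemma}\label{lem:gaps}
Assume Setting~\ref{set:pw} and let $N$, $\delta$, and $\tau$ be as above.
\begin{enumerate}[label=(\roman*)]
\item On every essential gap $I$ we have $|r|+|r'|\lesssim1$ and $\int_Ir^2p\dd x\le\Pi(I)+O(\tau)$.
\item If $F$ is the complement of the essential gaps, then $\spro{r,N}=\int_Fr^2p\dd x+O(\tau)$.
\end{enumerate}
\end{lemma}

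\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
Let $I=(y,z)$ be a gap of length $h$. By \eqref{eq:gapmass} we can write $r=\ell+\varrho$ on $I$, where $\ell$ is affine, $|\varrho'|\lesssim1$, and $|\varrho|\lesssim h$. By \eqref{eq:parts}, $|\int_Ir\ell p\dd x|\lesssim\tau h^{-1}\sup_I|\ell|$. Since $\int_I\ell^2p\dd x\gtrsim h\sup_I|\ell|^2$, we obtain $\sup_I|\ell|\lesssim h+\tau h^{-2}$. Therefore
\begin{equation}\label{eq:gapbounds}
|r|\lesssim h+\tau h^{-2},\qquad|r'|\lesssim1+\tau h^{-3},\qquad|G|\lesssim h^3+\tau\qquad\text{on }I .
\end{equation}

Let $I$ be essential. Then $r$ and $r'$ are bounded on $I$, and so are $N-\ell_I=r-R_I$ and its derivative. By \eqref{eq:parts} and \eqref{eq:gapmass},
\[
\int_Ir^2p\dd x-\Pi(I)\le2\int_Ir(N-\ell_I)p\dd x=O(\tau).
\]
This proves (i).

The same two formulas give $\int_Ir^2p\dd x=-\sum_{\xi_j\in I}\lambda_jG(\xi_j)+O(\tau)$. By \eqref{eq:gapbounds}, the kinks outside the essential gaps satisfy $|G(\xi_j)|\lesssim\tau$. Applying \eqref{eq:parts} on $[a,b]$ we get
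\[
\spro{r,f}=\sum_j\lambda_jG(\xi_j)+O(\tau)=-\int_{[a,b]\setminus F}r^2p\dd x+O(\tau).
\]
Since $\spro{r,N}=\norm r^2+\spro{r,f}$, item (ii) follows.
\end{proof}

\begin{cor}\label{cor:lower}
Assume Setting~\ref{set:pw}. Then there is $C$ such that every $\delta$-stationary $N$ satisfies $\spro{r,N}\ge-C\delta$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
For $\delta<1$ let $\tau\downarrow\delta$ in Lemma~\ref{lem:gaps}(ii). For $\delta\ge1$ use $\spro{r,N}\ge-\norm f^2/4$.
\end{proof}

\subsection{Limits of approximately stationary functions}

\begin{prop}\label{prop:limit}
Assume Setting~\ref{set:pw} and let $f$ be regular. Let $N_n$ be $(\delta_n,\varepsilon_n)$-stationary with $\varepsilon_n\to0$, and let $\tau_n>0$ satisfy $\tau_n\to0$ and $\delta_n/\tau_n\to0$. Then there are $r^*\in\cR$, a constant $C$, and a subsequence along which $r_n=N_n-f$ converges to $r^*$ in $L^2$ and
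\begin{equation}\label{eq:limit}
\norm{r_n}^2-\norm{r^*}^2\le\spro{r_n,N_n}+C(\tau_n+\varepsilon_n^{3/2}).
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
We drop the index $n$ and pass to subsequences freely. Constants may depend on the limit objects, but not on $n$.

\emph{Step 1: convergence.} There are at most $k$ essential gaps. We may assume that their number is constant, that each of them contains the same kinks for all $n$, and that their endpoints converge. Call an essential gap \emph{principal} if its open limit interval contains a kink, and \emph{minor} otherwise.

Let $d$ be the largest distance from a kink in a minor gap to the boundary of that gap, with $d=0$ if there is no minor gap. Then $d\to0$. On a minor gap $I$, the function $f$ is affine outside intervals of length $d$ at the two ends, so $\Pi(I)\lesssim d^3$. Let $\cE$ be the integral of $r^2p$ over the complement of the principal gaps, and let $\zeta=\varepsilon+\tau+d^3$. Lemma~\ref{lem:gaps} gives
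\begin{equation}\label{eq:E}
\cE\le\spro{r,N}+O(\tau+d^3)\lesssim\zeta\to0 .
\end{equation}
A point outside the principal gaps satisfies $\Gamma\le\tau$ or lies in another gap. Hence
\begin{equation}\label{eq:Gprime}
|G'|\lesssim\tau+\sqrt{\cE}\qquad\text{outside the principal gaps.}
\end{equation}

On a principal gap $I$, the second derivative of $r-R_I=N-\ell_I$ has total variation at most $\delta/\tau\to0$. By \eqref{eq:parts}, the integrals of $r-R_I$ against $p$ and $xp$ over $I$ are $O(\tau)$. As the length of $I$ is bounded below, it follows that
\begin{equation}\label{eq:C1}
\sup\nolimits_I\big(|r-R_I|+|r'-R_I'|\big)\to0 .
\end{equation}
Thus $r\to r^*$ in $L^2$, where $r^*=R_I$ on each limit $I$ of a principal gap and $r^*=0$ elsewhere.

\emph{Step 2: the limit intervals form chains.} We use the function of bounded variation
\[
S=\tfrac12r^2p-G'r' .
\]
It plays the role of the Hamiltonian in the Weierstrass--Erdmann corner condition. From $G''=rp$ we obtain
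\begin{equation}\label{eq:S}
\mathrm dS=\tfrac12r^2p'\dd x-G'\,(N''-f''),\qquad S=\tfrac32r^2p-(G'r)' .
\end{equation}
We record three consequences.
\begin{enumerate}[label=(S\arabic*)]
\item If an interval $J\subseteq(a,b)$ is disjoint from the principal gaps, then $|\mathrm dS|(J)\lesssim\zeta+\sum_{\xi_j\in J}|G'(\xi_j)|$. This follows from \eqref{eq:E} and $\int\Gamma\dd|N''|\le\varepsilon$.
\item If $\chi\in C_c^\infty((a,b))$ is fixed and its support is disjoint from the principal gaps, then $|\int\chi S\dd x|\lesssim\zeta$. This follows from the second identity in \eqref{eq:S}, together with \eqref{eq:E} and \eqref{eq:Gprime}.
\item At an endpoint $y$ of an essential gap, the limit of $S$ from inside the gap is $\frac12r(y)^2p(y)+O(\tau)$. This follows from Lemma~\ref{lem:gaps}(i).
\end{enumerate}

By (S1) and \eqref{eq:Gprime}, the variation of $S$ over each closed component of the complement of the principal gaps tends to zero. If such a component lies between two principal gaps and shrinks to a point, then (S3) shows that the two one-sided limits of $|r^*|$ agree there. If it has positive limiting length, then (S2) and (S3) show that the adjacent limit residuals vanish at its endpoints. So the maximal runs of adjacent limit intervals are chains, and $r^*\in\cR$.

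We can now use regularity. By (a), no knot is a kink. Hence the outer side of a free outer knot contains a fixed interval which is free of kinks and of principal gaps. The same is true on both sides of a kink in a minor gap. By (S1)--(S3),
\begin{equation}\label{eq:endsmall}
r(y)^2\lesssim\zeta
\end{equation}
for every endpoint $y$ of a principal gap which converges to a free outer knot, and for every endpoint $y$ of a minor gap which converges to a kink of that gap.

\emph{Step 3: the minor gaps.} We claim that
\begin{equation}\label{eq:minor}
d^3\lesssim\tau+\varepsilon^{3/2}.
\end{equation}
Otherwise $\tau+\varepsilon^{3/2}=o(d^3)$ along a subsequence, and then $\zeta=o(d^2)$. By symmetry we may assume that $d=\xi_j-y\le z-\xi_j$ for a fixed $j$ and a minor gap $I=(y,z)$. Let $Y\in[2,\infty]$ be the limit of $(z-y)/d$.

The functions $s\mapsto r(y+sd)/d$ are uniformly Lipschitz continuous, and by \eqref{eq:endsmall} their values at $0$ tend to zero. So they converge locally uniformly to a function $g$ with $g(0)=0$. Since $|N''|(I)\to0$, the function $g$ is affine on $[0,1]$ and on $[1,Y)$, and its slope jumps by $-\lambda_j\ne0$ at $1$.

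Suppose that $Y=\infty$. We have $\int_Ir^2p\dd x\le\Pi(I)+O(\tau)\lesssim d^3$, so $g\in L^2((0,\infty))$. Then $g$ vanishes on $[1,\infty)$, and therefore everywhere. Suppose that $Y<\infty$. Then $g(Y)=0$ by \eqref{eq:endsmall}, so $g$ does not change sign. Moreover, $\int_Irp\dd x=O(\tau)=o(d^2)$ gives $\int_0^Yg\dd s=0$, and again $g=0$. In both cases this contradicts the jump of the slope.

Thus \eqref{eq:minor} holds. Together with \eqref{eq:E} it gives
\begin{equation}\label{eq:E2}
\zeta\lesssim\varepsilon+\tau,\qquad\cE\le\spro{r,N}+O(\tau+\varepsilon^{3/2}).
\end{equation}

\emph{Step 4: breakpoints inside the principal gaps.} Let $I=(y,z)$ be a principal gap and let $x\in I$. We bound $\Gamma(x)$ from below, using $\Gamma(y)=\tau\le\Gamma(x)$.

Suppose that $y$ does not converge to a free outer knot. By (b) and \eqref{eq:C1}, $|r|\gtrsim1$ in a one-sided neighborhood of $y$ of fixed size. There we have
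\[
x-y\lesssim|G'(x)-G'(y)|\le2\Gamma(x).
\]
Suppose that $y$ converges to a free outer knot. Then $r'$ has constant sign and $|r'|\gtrsim1$ in such a neighborhood. Let $\bar s$ be the mean of $(y,x)$ with respect to the weight $p$. By \eqref{eq:parts},
\[
(x-y)^3\lesssim\Big|\int_y^x(s-\bar s)\,r(s)p(s)\dd s\Big|\lesssim\Gamma(x).
\]
The same bounds hold near $z$. Outside these two neighborhoods $\Gamma\gtrsim1$, by Lemma~\ref{lem:countable} and the uniform convergence $\Gamma\to\Gamma_{r^*}$.

Let $\varphi$ be the $p$-cubic with $\varphi'(y)=1$ and $\varphi(y)=\varphi(z)=\varphi'(z)=0$. Then $|\varphi(x)|\lesssim(x-y)(z-x)^2$. So $|\varphi|\lesssim\Gamma^\alpha$ on $I$, where $\alpha=1/3$ if $y$ converges to a free outer knot, and $\alpha=2/3$ otherwise. By \eqref{eq:parts} we have $\int_Ir\varphi''\dd x=O(\tau)$, and we know that $\int_IR_I\varphi''\dd x=0$. Integration by parts, \eqref{eq:gapmass}, and H\"older's inequality give
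\begin{equation}\label{eq:endpoint}
|r(y)-R_I(y)|\le\Big|\int_I\varphi\dd N''\Big|+O(\tau)\lesssim\tau^\alpha .
\end{equation}
The corresponding estimate holds at $z$.

\emph{Step 5: the chain equations.} Let $[y,z]$ be a component of the complement of the principal gaps which shrinks to an inner knot or to an outer knot in $\{a,b\}$. By (b), (S1), and (S3), we have $S\gtrsim1$ on it. By \eqref{eq:S},
\begin{equation}\label{eq:width}
z-y\lesssim\int_y^zS\dd x=\tfrac32\int_y^zr^2p\dd x-[G'r]_y^z\lesssim\zeta .
\end{equation}
Here the boundary terms are $O(\tau)$ at endpoints of principal gaps, they vanish at $a$, and $|G'(b)r(b)|\lesssim\delta(1+|N''|((a,b)))\le\varepsilon$.

At an inner knot, (S1) and (S3) give $r(y)^2p(y)-r(z)^2p(z)=O(\zeta)$. Using \eqref{eq:width} and (b), we obtain
\begin{equation}\label{eq:junction}
r(y)\mp r(z)=O(\zeta),
\end{equation}
with the sign from \eqref{eq:chain}.

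Fix one of the limit chains, and let $q^*$ be its vector of free knots. Enlarge the corresponding principal gaps by attaching each of the components in \eqref{eq:width} to one adjacent gap. This produces adjacent intervals with a vector of free knots $q\to q^*$. Each endpoint moves by $O(\zeta)$, and the sum of the values of $\Pi$ does not decrease. Denote the new sum by $\Psi(q)$, and let $\Phi(q)$ be the vector of the left-hand sides of \eqref{eq:chain}.

Put $\gamma=\varepsilon^{1/2}+\tau^{1/3}$. By \eqref{eq:endsmall}, \eqref{eq:E2}, \eqref{eq:endpoint}, and \eqref{eq:junction}, the components of $\Phi(q)$ are $O(\gamma)$ at free outer knots and $O(\gamma^2)$ at inner knots. By (d), $\Phi$ is a $C^1$ diffeomorphism near $q^*$. The path $[0,1]\ni s\mapsto\Phi^{-1}(s\Phi(q))$ therefore joins $q^*$ to $q$ and has length $O(\gamma)$.

By \eqref{eq:dPi}, we have $|\partial_i\Psi|\lesssim\Phi_i^2$ at free outer knots and $|\partial_i\Psi|\lesssim|\Phi_i|$ at inner knots. Thus $|\nabla\Psi|\lesssim\gamma^2$ along the path, and
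\[
\Psi(q)-\Psi(q^*)\lesssim\gamma^3\lesssim\tau+\varepsilon^{3/2}.
\]
This is trivially true if the chain has no free knots. The sum of the values $\Psi(q^*)$ over all limit chains is $\norm{r^*}^2$. Lemma~\ref{lem:gaps}(i) and \eqref{eq:E2} now yield \eqref{eq:limit}.
\end{proof}

\subsection{The inequality}

\begin{cor}\label{cor:loja}
Assume Setting~\ref{set:pw}, let $f$ be regular, and let $\Lambda\ge0$. Then there are $C,\eta>0$ such that every $(\delta,\varepsilon)$-stationary $N$ with $\varepsilon\le\eta$ and $|\norm r^2-\Lambda|\le\eta$ satisfies
\begin{equation}\label{eq:loja}
\norm r^2-\Lambda\le\spro{r,N}+C(\delta+\varepsilon^{3/2}).
\end{equation}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:loja}]
Otherwise there are $(\delta_n,\varepsilon_n)$-stationary functions $N_n$ with $\varepsilon_n\to0$, $\norm{r_n}^2\to\Lambda$, and
\[
s_n:=\norm{r_n}^2-\Lambda-\spro{r_n,N_n}>n^2(\delta_n+\varepsilon_n^{3/2}).
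\]
Then $s_n\to0$, and Proposition~\ref{prop:limit} applies with $\tau_n=s_n/n$. It gives $\norm{r^*}^2=\Lambda$ and $s_n\le2Cs_n/n$ along a subsequence, which is impossible.
\end{proof}

\section{Convergence for solutions of GF differential equations}\label{sec:conv}

In Proposition~\ref{prop:growth} we combine Corollaries~\ref{cor:lower} and~\ref{cor:loja} to control the parameters. Proposition~\ref{prop:conv} deduces that the realizations converge. Theorem~\ref{thm:mf} then identifies the limit, by an adaptation of the arguments of Chizat \& Bach~\cite{CB} and Wojtowytsch~\cite{W}. In this section constants may depend on the flow, $\delta_t$ and $\varepsilon_t$ are as in \eqref{eq:deltaeps}, and
\[
L_\infty=\lim\nolimits_{t\to\infty}L_t,\qquad\Delta_t=L_t-L_\infty .
\]

\subsection{Growth of the parameters and convergence rates for the risk}

\begin{prop}\label{prop:growth}
Assume Setting~\ref{set:pw} and let $f$ be regular. Then there is $\eta_0>0$, depending only on $a$, $b$, $p$, and $f$, such that every admissible flow satisfies
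\begin{enumerate}[label=(\roman*)]
\item $\liminf_{t\to\infty}\varepsilon_t=0$,
\item $L_\infty=0$ or $L_\infty\ge\eta_0$,
\item $\int_0^\infty m_t^{3/2}D_t\dd t<\infty$, and
\item $\Delta_t\le C\log(2+t)/(1+t)$ for some $C$ and all $t\ge0$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Lemma~\ref{lem:ident}(iii), Proposition~\ref{prop:stat}, and Corollary~\ref{cor:lower} give
\begin{equation}\label{eq:mdot}
\dot m_t\le C\sqrt{D_t}.
\end{equation}
Since $\int_0^\infty D_t\dd t\le L_0$, we obtain $m_t\le m_0+C\sqrt{tL_0}$, and hence $\varepsilon_t^2\le C(1+t)D_t$. The integrability of $D$ implies (i).

Let $\eta_0$ be the number $\eta$ of Corollary~\ref{cor:loja} for $\Lambda=0$. If $L_\infty<\eta_0$, then \eqref{eq:loja} gives $L_t\le C\varepsilon_t$ at all late times at which $\varepsilon_t$ is small. With (i) this proves (ii).

If $\Delta$ vanishes at some time, then $D=0$ almost everywhere afterwards, and (iii) and (iv) are clear. So let $\Delta>0$ throughout. There is $t_0$ such that for $t\ge t_0$ we have $\Delta_t\le1/2$ and
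\begin{equation}\label{eq:flowloja}
\Delta_t\le\spro{r_t,N_t}+C\big(\sqrt{D_t}+(m_t\sqrt{D_t})^{3/2}\big).
\end{equation}
For small $\varepsilon_t$ this is Corollary~\ref{cor:loja} with $\Lambda=L_\infty$. For $\varepsilon_t$ bounded away from zero it follows from Corollary~\ref{cor:lower} after enlarging $C$.

At times at which $\dot m_t>0$, the term $\spro{r_t,N_t}$ is negative. Then \eqref{eq:flowloja} gives $\sqrt{D_t}\ge C^{-1}\min\{\Delta_t,\Delta_t^{2/3}/m_t\}$. We insert this into \eqref{eq:mdot}, written as $\dot m_t\le CD_t/\sqrt{D_t}$. For almost every $t\ge t_0$ we obtain
\[
\dot m_t\le-C\dot\Delta_t\big(\Delta_t^{-1}+m_t\Delta_t^{-2/3}\big).
\]
Since $\int_{t_0}^\infty(-\dot\Delta_t)\Delta_t^{-2/3}\dd t\le3$, Gronwall's inequality yields
\begin{equation}\label{eq:mlog}
m_t\le C\log(1/\Delta_t),\qquad t\ge t_0 .
\end{equation}
Item (iii) follows because $D_t=-\dot\Delta_t$ and $\int_0^1(\log(1/s))^{3/2}\dd s<\infty$.

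Finally, \eqref{eq:flowloja}, \eqref{eq:mlog}, and $|\spro{r_t,N_t}|\le\sqrt{m_tD_t}$ give
\[
D_t\ge C^{-1}\min\big\{\Delta_t^2/m_t,\ \Delta_t^{4/3}/m_t^2\big\}\ge C'^{-1}\Delta_t^2/\log(1/\Delta_t).
\]
So $y=1/\Delta$ satisfies $\dot y\log y\ge1/C'$. Therefore $y_t\log y_t\ge(t-t_0)/C'$, which implies (iv).
\end{proof}

\subsection{Convergence of the realization functions}

\begin{prop}\label{prop:conv}
Assume Setting~\ref{set:pw} and let $f$ be regular. Then for every admissible flow $r_t$ converges in $L^2$ to an element of $\cR$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Let $\phi\in L^2([a,b])$ and $\psi_t=\spro{r_t,\phi}$, and suppose that $\psi_t$ does not converge. By Lemma~\ref{lem:countable} we can choose $s$ strictly between its lower and upper limits such that $\spro{r,\phi}\ne s$ for all $r\in\cR$.

For sufficiently small $\eta>0$ we have $\varepsilon_t\ge\eta$ whenever $|\psi_t-s|\le\eta$. Otherwise there would be times $t_n$ with $\varepsilon_{t_n}\to0$ and $\psi_{t_n}\to s$, and Proposition~\ref{prop:limit} with $\tau_n=\delta_{t_n}^{1/2}+1/n$ would produce $r\in\cR$ with $\spro{r,\phi}=s$. At almost every time with $|\psi_t-s|\le\eta$, Lemma~\ref{lem:ident}(ii) therefore gives
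\[
|\dot\psi_t|\le C\sqrt{m_tD_t}\le C\eta^{-1}\varepsilon_t\sqrt{m_tD_t}\le C'm_t^{3/2}D_t .
\]
By Proposition~\ref{prop:growth}(iii), the function $\psi$ crosses $[s-\eta,s+\eta]$ only finitely often. For small $\eta$ this contradicts the choice of $s$.

Hence the bounded family $r_t$ converges weakly. By Propositions~\ref{prop:growth}(i) and~\ref{prop:limit}, it converges strongly to an element of $\cR$ along some sequence of times. Since $\norm{r_t}$ converges, the whole family converges strongly.
\end{proof}

\subsection{Global convergence of the infinite-width flow}

\begin{theorem}\label{thm:mf}
Assume Setting~\ref{set:pw}, let $f$ be regular, and consider a flow with $\rho=\infty$ such that the distribution of $Z_0$ is omnidirectional. Then there is $C$ such that for all $t\ge0$
\begin{equation}
L_t\le C\,\frac{\log(2+t)}{1+t}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
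The flow is admissible, so $r_t\to r_\infty$ in $L^2$ by Proposition~\ref{prop:conv}. By Proposition~\ref{prop:growth}(iv) it suffices to show that $r_\infty=0$. Suppose not.

For $t\in[0,\infty]$ define on the circle the function $g_t(\vartheta)=\spro{r_t,\sigma_{(\cos\vartheta,\sin\vartheta)}}$. These functions are $C^1$, and $g_t\to g_\infty$ in $C^1$. The function $g_\infty$ is not identically zero, because otherwise $G_{r_\infty}=0$. It vanishes at $\vartheta=-\pi/2$. We assume that it takes a negative value. The other case is handled in the same way with neurons satisfying $V<0$.

By Sard's theorem, $g_\infty$ has a regular value $-\eta\in(\min g_\infty,0)$. Let $U=\{g_\infty<-\eta\}$. Choose $T$ such that for all $t\ge T$ we have $g_t<-\eta/2$ on $\overline U$ and $g_t'g_\infty'>0$ on $\partial U$.

Consider the open cone $\mathcal C=\{(V,W)\colon|W|>|V|\}$. On $\mathcal C$ the vector field in \eqref{eq:neuron} is continuous in time, locally Lipschitz continuous in space, positively homogeneous, and of linear growth. It preserves $|W|^2-V^2$. Its solution map from time $0$ to time $T$ is therefore a positively homogeneous homeomorphism of $\mathcal C$. Writing $W=|W|(\cos\vartheta,\sin\vartheta)$, we have on $\mathcal C$
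\[
\dot V_t=-2|W_t|\,g_t(\vartheta_t),\qquad\dot\vartheta_t=-2\,\frac{V_t}{|W_t|}\,g_t'(\vartheta_t).
\]

The initial values in $\mathcal C$ with $V_T>0$ and $\vartheta_T\in U$ form a nonempty open cone $\mathcal C'$. Consider a neuron starting in $\mathcal C'$. After time $T$, its weight $V_t$ increases as long as $\vartheta_t\in\overline U$. At a first exit time from $U$ the derivative of $g_\infty(\vartheta_t)$ would be negative, which is impossible. So $\vartheta_t\in U$ for all $t\ge T$, and
\[
D_t\ge\E[\dot V_t^2]\ge\eta^2\,\E\big[(|W_0|^2-V_0^2)\one_{\{Z_0\in\mathcal C'\}}\big]>0 .
\]
This lower bound does not depend on $t$, contradicting $\int_0^\infty D_t\dd t\le L_0$.
\end{proof}

\section{Convergence for ANNs of finite width}\label{sec:finite}

We transfer Theorem~\ref{thm:mf} to finite widths and to nearby target functions by compactness. This avoids any uniqueness theory for neurons whose inner parameters reach zero. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

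\subsection{Stability properties of GFs}

\begin{lemma}\label{lem:compact}
Assume Setting~\ref{set:main}. Consider flows with targets $f_n\to f$ in $C([a,b])$, output speeds $\rho_n\in[1,\infty]$ tending to $\infty$, and initial distributions $\mu_n\to\mu$ in $\mathcal W_2$. Then there is a flow with target $f$, output speed $\infty$, and initial distribution $\mu$ such that, along a subsequence, the risks $L^n_t$ converge to its risk $L_t$ for every $t>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
We have $L_t^n\le L_0^n\le C$, and hence $|Z_t^n|+|\dot Z_t^n|\le Ce^{Ct}|Z_0^n|$. So the laws of the processes $Z^n$ on $C([0,\infty),\R^3)$ are tight. By the theorems of Prokhorov and Skorokhod we may assume that $Z^n\to Z$ locally uniformly almost surely. The paths of $Z$ are locally Lipschitz continuous. The variables $|Z^n_0|^2$ are uniformly integrable, so $M_t^n\to M_t=\E[V_t\sigma_{W_t}]$ uniformly on $[a,b]$, locally uniformly in $t$.

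Let $e^n_t$ be the vector of the scalar products of $r^n_t$ with the basis $1$ or $1,x$ of $\cA$. If $\rho_n=\infty$, it vanishes. Otherwise $\dot e^n_t=-2\rho_nBe^n_t+O(1)$ on bounded time intervals, where $B$ is the positive definite Gram matrix of this basis. So $e^n_t\to0$ for $t>0$. Let $N_t$ be the sum of $M_t$ and the orthogonal projection of $f-M_t$ onto $\cA$. Then $r_t^n\to r_t=N_t-f$ for every $t>0$.

The equation for $V$ passes to the limit because $\spro{r,\sigma_\omega}$ is continuous in $(r,\omega)$. The equation for $W$ passes to the limit on the open set of times at which $W_t\ne0$, by dominated convergence. At almost every time with $W_t=0$ we have $\dot W_t=0=-2V_tJ_{r_t}(0)$. So \eqref{eq:neuron} holds.
\end{proof}

We call $f\in C([a,b])$ \emph{learnable from $\mu$} if $L_t\to0$ for every flow with target $f$, output speed $\infty$, and initial distribution $\mu$.

\begin{prop}\label{prop:stable}
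Assume Setting~\ref{set:main}, let $\mu$ have a finite second moment, let $f$ be learnable from $\mu$, and let $\eta>0$. Then there is $T\in\N$ such that $L_T<\eta$ for every flow whose target $\tilde f$, initial distribution $\tilde\mu$, and output speed $\rho$ satisfy
\[
\sup|\tilde f-f|\le1/T,\qquad\mathcal W_2(\tilde\mu,\mu)\le1/T,\qquad\rho\ge T .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Otherwise there is for every $T\in\N$ such a flow with $L_t\ge\eta$ on $[0,T]$. Lemma~\ref{lem:compact} yields a flow with data $f$, $\mu$, and $\rho=\infty$ whose risk is at least $\eta$ at all times.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorems~\ref{thm:1} and~\ref{thm:2}]
Let $\mu$ be the distribution of $Z_1$. For $j\in\N$ consider the set of all $f\in C([a,b])$ for which every flow with data $f$, $\mu$, and $\rho=\infty$ satisfies $L_\infty<1/j$. Let $\cF_j$ be the interior of this set, and let $\cF=\bigcap_j\cF_j$. This is a $G_\delta$ set of functions which are learnable from $\mu$.

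By Theorem~\ref{thm:mf} and Proposition~\ref{prop:stable}, the set $\cF$ contains every regular piecewise affine function. On a fixed grid, the map from the values at the grid points to $\lambda$ is linear and surjective. So Proposition~\ref{prop:generic} gives item (i) of Theorem~\ref{thm:1}, and it follows that $\cF$ is dense.

The empirical distribution of $Z_1,\ldots,Z_H$ converges to $\mu$ in $\mathcal W_2$ almost surely. For a GF trajectory starting at $\theta^H$, the map $t\mapsto\Theta_{Ht}$ is a flow with this initial distribution and with $\rho=H$. Proposition~\ref{prop:stable} and the monotonicity of the risk give item (ii), for both values of $\kappa$.

Finally let $\kappa=1$ and let $f$ be regular. Apply item (ii) with the number $\eta_0$ of Proposition~\ref{prop:growth}, which does not depend on $H$. All flows with $\kappa=1$ are admissible. So Proposition~\ref{prop:growth}(ii) shows that the limiting risk is zero, and Proposition~\ref{prop:growth}(iv) gives the rate.
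\end{proof}

\subsection{Consequences for stochastic gradient descent (SGD)}

Assume that $\int_a^bp\dd x=1$, and let $X_0,X_1,\ldots$ be independent samples with density $p$, independent of the initialization. SGD with step size $\gamma$ is the recursion
\begin{equation}\label{eq:sgd}
\theta_0=\theta^H,\qquad\theta_{n+1}=\theta_n-\gamma\,\nabla_\theta\big(N^{\theta}(X_n)-f(X_n)\big)^2\big|_{\theta=\theta_n},
\end{equation}
where the gradient is computed with the same convention as $\cG$.

\begin{cor}\label{cor:sgd}
In the situation of Theorem~\ref{thm:1} or~\ref{thm:2}, let $f\in\cF$ and $\eta>0$. Then there is $T$ such that almost surely, for all sufficiently large $H$,
\begin{equation}
\lim_{\gamma\downarrow0}\mathbb P\big(\cL(\theta_{\lfloor HT/\gamma\rfloor})\ge\eta\,\big|\,\theta^H\big)=0 .
\end{equation}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Fix $T$, $H$, and $\theta^H$ such that the conclusion of Theorem~\ref{thm:1}(ii) holds. The risk decreases along solutions of \eqref{eq:gf}. By Gronwall's inequality there is $R$ such that every solution starting at $\theta^H$ and defined on a subinterval of $[0,HT]$ stays in the ball of radius $R$. Stop \eqref{eq:sgd} when it leaves the ball of radius $R+1$.

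The stopped recursion has increments $O(\gamma)$, with conditional mean $-\gamma\cG(\theta_n)$ before it is stopped. Its martingale part up to step $HT/\gamma$ has variance $O(\gamma)$. By Doob's inequality it is bounded by $\gamma^{1/4}$ with probability tending to one.

Consider any sequence of realizations with this property and with $\gamma\to0$. Their linear interpolations in the time $t=n\gamma$ are uniformly Lipschitz continuous. By the last paragraph of the proof of Lemma~\ref{lem:compact}, every uniform limit solves \eqref{eq:gf} until it reaches norm $R+1$. It therefore never reaches that norm, and the realizations are eventually not stopped.

This argument applies to any initial value and time horizon. It thus also shows that GF trajectories exist and that every such limit extends to one. Hence the risk of every limit at time $HT$ is less than $\eta$. The continuity of $\cL$ yields the claim.
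\end{proof}

\end{document}
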